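# A Product Identity to Implement Finite State Machines in First-Order Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Alquézar and Sanfeliu (1995) that generalizes Minsky's implementation of finite state machines (FSMs) in first-order single-layer recurrent neural networks (SLRNNs). Their hypothesis on the activation function says precisely that a unit multiplies two bits, and the theorem follows by one substitution in this identity. The proof covers the same weights, activation functions and stability conditions as the original, and it uses no auxiliary result. The method also shows that, if orthogonal state codes are not required, any activation function with a nonzero second difference permits an exact implementation of the same size.

## 1 Introduction

The simulation of finite state machines (FSMs) is the starting point of most studies of the computational power of recurrent networks. Minsky (1967) showed that an array of $mn$ threshold units can follow a machine with $m$ input symbols and $n$ states, each unit detecting the coincidence of one symbol with one state. Goudreau *et al.* (1994) showed that $n$ units suffice when second-order connections are allowed. Alquézar and Sanfeliu (1995, Theorem 2) extended Minsky's network to every activation function that takes the values $0,0,1$ at three equally spaced rational points, with either exact or bounded-error arithmetic.

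Their proof arranges the $m^2n$ transitions of a split automaton in a block linear system, tabulates the net inputs, and checks a family of row relations case by case. Shorter arguments are known for related networks with particular activation functions. Merrill (2019) writes the update as a linearly separable Boolean formula. Svete and Cotterell (2023) describe the units excited by the state and those excited by the symbol, and use determinism to intersect the two sets. The simplest full verification we know is that of Korsky and Berwick (2019, Theorem 1.1) for rectified linear units. They bound the net inputs, identify the unit that attains the bound, and dispose of the others by integrality.

This paper replaces these steps by one identity that treats all units alike. After fixing the notation (Section 2), we prove the theorem of Alquézar and Sanfeliu in full (Section 3). The mechanism remains Minsky's conjunction of a symbol and a state. The saving is large with respect to the original proof, and modest with respect to the direct arguments, which are already short. Treating the conjunction as a product also allows the hypothesis on the activation function to be weakened (Section 4).

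## 2 The Representation of Finite State Machines in First-Order Single-Layer Recurrent Neural Networks

### 2.1 Basic definitions

A first-order SLRNN with activation function $g$ maps an input vector $x$ and a state vector $y$ to the next state vector $y'$, given by

$$y'_k=g(\sigma_k),\qquad \sigma_k=\theta_k+\sum_i w_{ki}\,x_i+\sum_j w'_{kj}\,y_j . \tag{1}$$

The number $\sigma_k$ is the *net input* of unit $k$. The *orthogonal code* $e_s$ of an element $s$ of a finite set has a $1$ in position $s$ and $0$ elsewhere.

We consider an FSM with a set $I$ of $m$ input symbols, a set $S$ of $n$ states, and a transition function $\delta:I\times S\to S$. As in Alquézar and Sanfeliu (1995), $\delta$ is defined on all pairs.

### 2.2 The maximally-split automaton

The *maximally-split automaton* has one state for each pair $(b,p)\in I\times S$, regarded as a copy of the state $\delta(b,p)$. Its transition function is

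$$\delta'\big(a,(b,p)\big)=\big(a,\delta(b,p)\big). \tag{2}$$

Thus the symbol $a$ sends every copy of $q$ to $(a,q)$, a copy of $\delta(a,q)$, and the split automaton follows the original one on every string. A network *implements* $\delta$ by state splitting if input $e_a$ and state $e_{(b,p)}$ always produce the state $e_{(a,\delta(b,p))}$.

We denote by $T$ the linear map that adds up the copies of each state:

$$(Ty)_v=\sum_{(b,p):\ \delta(b,p)=v}y_{bp},\qquad\text{so that}\qquad Te_{(b,p)}=e_{\delta(b,p)}. \tag{3}$$

### 2.3 Stability conditions

Let $\Sigma$ be the set of intended net inputs. Alquézar and Sanfeliu allow two modes of operation, whose labels we keep.

(c3a) The arithmetic is exact. (They obtain this by representing rational numbers with integers.)

(c3b) When $x$ and $y$ are codes, each net input is computed with error at most $\epsilon$, and $g$ is constant on $[\sigma-\epsilon,\sigma+\epsilon]$ for each $\sigma\in\Sigma$.

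In either mode, a unit that receives codes and has true net input $\sigma\in\Sigma$ outputs exactly $g(\sigma)$.

## 3 Implementation of Finite State Machines using the product identity

### 3.1 Implementation of an FSM with orthogonal codes

Figure 1 shows one step of the network for the odd parity recognizer, with the units arranged by symbols (rows) and states (columns).

$$
\begin{array}{c|cc}
 & \text{even} & \text{odd}\\ \hline
0 & \theta+\omega & \theta\\
1 & \theta+2\omega & \theta+\omega
\end{array}
\quad\xrightarrow{\ g\ }\quad
\begin{pmatrix}0&0\\1&0\end{pmatrix}
=\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix}
\quad\xrightarrow{\ T\ }\quad e_{\text{odd}}
$$

**Fig. 1** *Reading the symbol 1 in the even state. The layer outputs the product of the two codes.*

In the following statement, $\theta$, $\theta+\omega$ and $\theta+2\omega$ are the numbers called $\sigma_{02}$, $\sigma_{01}$ and $\sigma_1$ in the original. Their rationality will not be needed.

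**Theorem 1** (Alquézar and Sanfeliu 1995, Theorem 2). *A first-order SLRNN implements $\delta$ if the following conditions hold:*

(i) It has an input signal for each $u\in I$ and a unit for each $(u,v)\in I\times S$.

(ii) Symbols and split states are represented by their orthogonal codes.

(iii) There are numbers $\theta,\omega$ with $g(\theta)=g(\theta+\omega)=0$ and $g(\theta+2\omega)=1$.

(iv) Either (c3a) or (c3b) holds for $\Sigma=\{\theta,\theta+\omega,\theta+2\omega\}$.

(v) Unit $(u,v)$ has bias $\theta$, weight $\omega$ from input $u$, and weight $\omega$ from each copy of $v$. Its other weights are zero.

*Proof.* Condition (iii) is the identity

$$g\big(\theta+\omega(\alpha+\beta)\big)=\alpha\beta\qquad\text{for }\alpha,\beta\in\{0,1\}. \tag{4}$$

Let $x=e_a$ and $y=e_{(b,p)}$, so that $Ty=e_{\delta(b,p)}$. By (v) and (4),

$$y'_{uv}=g\big(\theta+\omega(x_u+(Ty)_v)\big)=x_u\,(Ty)_v , \tag{5}$$

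that is, $y'=e_{(a,\delta(b,p))}$. The argument of $g$ lies in $\Sigma$, so by (iv) the network computes this vector without error. □

**Corollary 1** (Minsky 1967; Alquézar and Sanfeliu 1995). *Let $g$ be the hard-limiter, equal to $1$ for $\sigma\ge0$ and to $0$ otherwise, and let net inputs be computed with error at most $\epsilon$. The weights (v) implement $\delta$ whenever $\omega+\epsilon<-\theta\le2\omega-\epsilon$.*

*Proof.* The inequalities give $\omega>0$ and $\theta+\omega+\epsilon<0\le\theta+2\omega-\epsilon$, hence (iii) and (c3b). □

Minsky's network is the case $\omega=1$, $\theta=-2$, $\epsilon=0$. Rectified linear units satisfy (iii) with $\omega=1$, $\theta=-1$.

### 3.2 Consequences of the product form

Equation (5) uses nothing about $\delta$ or $y$ except that $Ty$ is a vector of bits. It separates the network into a multiplier, which is the same for all machines, and a linear map $T$, which holds the transition table. In terms of $z=Ty$ it gives

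$$z'_r=\sum_{(u,v):\ \delta(u,v)=r}x_u z_v ,$$

which is the second-order update of Goudreau *et al.* (1994). The two networks therefore alternate the same two operations. The first-order network stores the result of the multiplication, and the second-order network stores the result of applying $T$.

Three further points can be read from (5).

- *Row relations.* Each net input is a function of the symbol plus a function of the split state. Hence $\sigma(a,s)=\sigma(a,s_1)+\sigma(a_1,s)-\sigma(a_1,s_1)$ for all symbols $a,a_1$ and split states $s,s_1$. These are the relations checked by cases in the original proof.
- *Outputs.* The new state is the orthogonal code of the transition just taken. Any coding of a Mealy output function on $I\times S$ is therefore a linear function of it.
- *Initialization.* The network may start from any copy of the start state $q_0$. If no transition enters $q_0$, the split automaton has no such copy. One then adds a unit with bias $\theta$ and no incoming connections, counts it as a copy of $q_0$ in (3) and (v), and starts with only that unit on. It turns off after the first step, and (5) applies unchanged.

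## 4 Implementation of FSMs with other activation functions

Condition (iii) excludes every injective activation function. However, let $g$ be arbitrary and put $\gamma_k=g(\theta+k\omega)$. Evaluating both sides at $\alpha+\beta=0,1,2$ shows that, for bits $\alpha,\beta$,

$$g\big(\theta+\omega(\alpha+\beta)\big)=\gamma_0+\lambda(\alpha+\beta)+\kappa\,\alpha\beta, \tag{6}$$

where $\lambda=\gamma_1-\gamma_0$ and $\kappa=\gamma_0-2\gamma_1+\gamma_2$. The product is present whenever $\kappa\ne0$, and the other terms can be cancelled by changing $T$.

**Theorem 2.** *Suppose that $\gamma_0-2\gamma_1+\gamma_2\neq0$. For every $\delta$ and every start state $q_0$, there are a first-order SLRNN with $mn$ units and activation function $g$, an initial vector $y^0$, and an affine map $T$ with the following property. With orthogonal input codes and exact arithmetic, the network state $y$ after any string satisfies $Ty=e_q$, where $q$ is the state reached by the FSM. If $\theta,\omega,\gamma_0,\gamma_1,\gamma_2$ are rational, so are all weights and activation values.*

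*Proof.* See Appendix 1.

For example, the sigmoid $g(\sigma)=1/(1+3^{-\sigma})$ considered by Alquézar and Sanfeliu fails (iii). It takes the values $1/2$, $3/4$, $9/10$ at $0,1,2$, so $\kappa=-1/10$ and Theorem 2 gives an exact rational implementation.

Simulation of automata by sigmoid units is known from Siegelmann (1996) and Carrasco *et al.* (2000). Theorem 2 assumes no limits at infinity, boundedness or monotonicity, but it makes no claim about tolerance to noise. Obtaining products from the second-order behavior of $g$ is a familiar device in network approximation (Kreinovich 1991; Lin *et al.* 2017), and Marchetti *et al.* (2026) use quadratic recurrent units to compose group elements. Solving for the weights once the available signals span all functions on $I\times S$ is the principle of Theorem 3 of Alquézar and Sanfeliu (1995).

## 5 Conclusions

The generalized Minsky construction has been proved by substituting the input code and the decoded state into the identity $g(\theta+\omega(\alpha+\beta))=\alpha\beta$. No linear system, rank bound, or separate treatment of active and inactive units is needed. The resulting equation identifies the first-order and second-order implementations as two forms of one computation. With a different decoding map, it extends to every activation function with a nonzero second difference.

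## Appendix 1.

We prove Theorem 2. Since $\kappa\ne0$, the value $\gamma_1$ differs from $\gamma_0$ or from $\gamma_2$. Replacing $(\theta,\omega)$ by $(\theta+2\omega,-\omega)$ exchanges $\gamma_0$ with $\gamma_2$ and preserves $\kappa$, so we may assume $\lambda\ne0$.

Fix a symbol $a_0$. For $u\ne a_0$, let $\alpha_u$ be the indicator function of $u$ on $I$, and put $\alpha_{a_0}=0$. Define $\beta_v$ on $S$ in the same way, with $\beta_{q_0}=0$. The pair $(a,q)$ will be coded by the vector $c(a,q)$ with entries

$$c_{uv}(a,q)=g\big(\theta+\omega(\alpha_u(a)+\beta_v(q))\big). \tag{7}$$

Let $V$ be the space of functions on $I\times S$ spanned by the constant $1$ and the $c_{uv}$. By (6),

$$c_{uq_0}=\gamma_0+\lambda\alpha_u,\qquad c_{a_0v}=\gamma_0+\lambda\beta_v,\qquad c_{uv}-c_{uq_0}-c_{a_0v}+\gamma_0=\kappa\,\alpha_u\beta_v .$$

Hence $V$ contains all the $\alpha_u$, $\beta_v$ and $\alpha_u\beta_v$. The indicators of $a_0$ and $q_0$ are $1-\sum_u\alpha_u$ and $1-\sum_v\beta_v$. So $V$ contains the indicator of every pair, and therefore every function on $I\times S$.

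It follows that some affine map $T_0$ satisfies $T_0\,c(a,q)=e_{\delta(a,q)}$ for all $(a,q)$. As $c_{a_0q_0}$ is the constant $\gamma_0$, we can choose $T_0$ to ignore that coordinate, which is then free to mark the start. Put

$$y^0=c(a_0,q_0)+\lambda e_{(a_0,q_0)},\qquad Ty=T_0y+\frac{y_{a_0q_0}-\gamma_0}{\lambda}\,\big(e_{q_0}-e_{\delta(a_0,q_0)}\big).$$

Then $Ty^0=e_{q_0}$ and $T\,c(a,q)=e_{\delta(a,q)}$.

Finally, give unit $(u,v)$ the net input

$$\sigma_{uv}=\theta+\omega\Big(\sum_{b\in I}\alpha_u(b)\,x_b+\sum_{p\in S}\beta_v(p)\,(Ty)_p\Big).$$

This is affine in $(x,y)$, so it defines a first-order SLRNN. If $x=e_a$ and $Ty=e_q$, then $y'=c(a,q)$ by (7), and thus $Ty'=e_{\delta(a,q)}$. The required property follows by induction on the length of the string.

All activation values lie in $\{\gamma_0,\gamma_1,\gamma_2\}$, and all weights are obtained from $\theta,\omega,\gamma_0,\gamma_1,\gamma_2$ by field operations. This proves the statement on rationality. □
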